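# Polynomial-Time Bounds on the Value of Perfect Information for Lipschitz Concave Programs of Fixed State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergent bounds of Huang, Vertinsky and Ziemba on the expected value of perfect information require a number of nonlinear programs that is exponential in the number $N$ of periods. We remove this growth when the return is a sum of Lipschitz one-period returns, concave in the decisions and linked by a state of fixed dimension $k$. The data may be independent or driven by an observed finite Markov chain, and concavity in the data is not needed. For linear utility, guaranteed upper and lower bounds differing by at most $\varepsilon$ are computed deterministically with effort polynomial in $N$ and $1/\varepsilon$. The degree of the polynomial grows linearly with $k$, and this order is best possible for deterministic methods based on evaluating the returns. The method locates every quantile of the perfect-information return to within $\varepsilon$. It therefore gives convergent bounds in the multiperiod problem for every continuous, strictly increasing utility function. For exponential utility their accuracy does not depend on the degree of risk aversion. Without concavity the quantile problem is #P-hard even for $k=1$.

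---

CONSIDER a decision maker who earns $f(r,x)$ from decisions $x$ when the random data take the value $r$. Someone who saw $r$ beforehand would earn
$$Z\equiv\max_x f(r,x).$$
With linear utility, the expected value of perfect information is
$$EVPI=Z_p-Z_n,\qquad Z_p\equiv EZ,\qquad Z_n\equiv\sup Ef(r,x),$$
where the last supremum is over policies, that is, measurable rules that base each decision on the observations preceding it.

Avriel and Williams [1] bounded $EVPI$ by means of Jensen's inequality. Huang, Vertinsky and Ziemba [9, Theorems 2, 3 and 6] obtained two-sided bounds that converge to $EVPI$ when $f$ is continuous and jointly concave, the random variables are independent, and utility is linear. If each of $N$ ranges is cut into $l$ intervals, their two bounds on $Z_p$ call for $l^N$ and $(l+1)^N$ nonlinear programs.

Such partition bounds have since been extended to dependent data and to wider classes of multistage programs by Frauendorfer [7], Kuhn [11], and Maggioni and Pflug [15]. The resulting scenario trees still grow exponentially with the horizon. Cheaper bounds, such as that of Wallace [18], do not deliver a prescribed accuracy. Maggioni and Spinelli [16] survey the present position. Simulation estimates $Z_p$ easily (see Brown, Smith and Sun [6]), but it yields confidence intervals rather than guaranteed bounds.

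When the periods are linked by a state of small dimension, $Z_n$ can be approximated in polynomial time by dynamic programming; see Halman and Nannicini [8], Lan [12], and Zhang and Sun [19]. The obstacle is $Z_p$. For a fully informed decision maker the past is summarized by an entire concave function of the state, and an $\varepsilon$-net of such functions has size exponential in $\varepsilon^{-k/2}$ (Bronshtein [5]). Li and Shi [13] treat sums of independent variables, where there is nothing to optimize. We know of no earlier deterministic polynomial scheme for $Z_p$ or $EVPI$ in the following model.

Let $\|\cdot\|$ be the $\ell^1$ norm, to which all distances and Lipschitz constants refer, and let $|\cdot|$ be the Euclidean norm. The return is
$$f(r,x)=\sum_{t=1}^N g_t(r_t,x_t,x_{t+1}),\tag{1}$$
and a policy chooses $x_t$ after periods $1,\dots,t-1$ have been observed. We assume:

**(A1)** $r_t\in[0,1]^d$ and $x_t\in K_t$, where $K_t\subset[0,1]^k$ is nonempty, compact and convex.

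**(A2)** $g_t$ is concave in $(x_t,x_{t+1})$, is $L$-Lipschitz in all its arguments, and satisfies $|g_t|\le L$.

**(A3)** A regime $z_t\in\{1,\dots,M\}$ is observed together with $r_t$, and $z_0$ is given. The conditional distribution of $(r_t,z_t)$ given the earlier observations depends only on $t$ and $z_{t-1}$.

Independent periods correspond to $M=1$. The components of each $r_t$ may be dependent in any way. Constraints linking successive states are treated in Section 1, where we also show that every Lipschitz problem covered by the theorems of [9] has the form (1) for a sufficiently large $k$.

An *operation* is an arithmetic step, a comparison or rounding, an evaluation of $g_t$ or of the utility function, a Euclidean projection on $K_t$, or an evaluation of $P(r_t\in\text{a box},\ z_t=j\mid z_{t-1}=i)$. Throughout, $0<\varepsilon\le L$ and
$$H\equiv 2kdNL/\varepsilon .$$
Constants implied by $O(\cdot)$ are absolute. Our main result, Theorem 2, encloses $EVPI$ in an interval of length $\varepsilon$ using $M^{O(1)}H^{O(k+d)}$ operations.

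The plan is to grow a weighted list of scenarios one period at a time, and to prune it after each period by Carathéodory's theorem. This pruning is the recombination device of Litterer and Lyons [14]. Bodlaender et al. [3] likewise use low rank to shorten the tables of a dynamic program. What is needed here is a short list of statistics whose preservation protects the optimal value against every possible future. Lemma 1 supplies it.

Let $K\subset[0,1]^k$ be nonempty, compact and convex, and let $\mathcal C(K)$ be the set of concave 1-Lipschitz functions $K\to[-1,1]$. Let $Y\subset K$ be a finite $\delta$-net, so that each point of $K$ is within $\delta$ of $Y$. A *table* for $V\in\mathcal C(K)$ is a function $\tilde V$ on $Y$ with $|\tilde V-V|\le\delta$ there.

**LEMMA 1.** *Let $1/\delta$ be a positive integer and $\rho\equiv2k/\delta$. There are $D=\rho^{O(k)}$ and a map $\Phi$ from tables to $\{0,1\}^D$, with first component 1 and computable in $|Y|\rho^{O(k)}$ operations, having the following property. For each $W\in\mathcal C(K)$ and each real $c$ there is $\lambda\in\mathbb R^D$ such that, for every $V\in\mathcal C(K)$ and every table $\tilde V$ for $V$,*
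$$\mathbf 1\big[\max_K(V+W)\ge c+10\delta\big]\ \le\ \lambda\cdot\Phi(\tilde V)\ \le\ \mathbf 1\big[\max_K(V+W)\ge c-10\delta\big].\tag{2}$$

A representation of this general kind can also be extracted from the communication protocols of Braverman et al. [4] for disjointness of convex sets. Applied to a grid, their bounds give an exponent at least quadratic in $k$. We obtain a linear exponent by counting the maximizer with a Jacobian, as in the Kac–Rice formula [2], and making the count exact by a degree argument.

*Proof.* Write $m\equiv\max_K(V+W)$ and $\Omega\equiv[-1,2]^k$. Objects that involve $W$ enter only the analysis and are never computed.

*Step 1: smoothing.* Let $\Lambda\equiv\rho^{-1}\mathbb Z^k\cap[-1,1]^k$, and define
$$\gamma(p)\equiv\max_{y\in Y}[\tilde V(y)-p\cdot y],\qquad A(x)\equiv-\rho^{-2}\log\sum_{p\in\Lambda}e^{-\rho^2[\gamma(p)+p\cdot x]}.$$
Let $x\in K$. Taking $y\in Y$ within $\delta$ of $x$ shows that $\gamma(p)+p\cdot x\ge V(x)-3\delta$ for every $p\in\Lambda$. Since $V$ has a concave 1-Lipschitz extension to $\mathbb R^k$, it has a supergradient at $x$ in $[-1,1]^k$. For the nearest $p\in\Lambda$ we get $\gamma(p)+p\cdot x\le V(x)+2\delta$. Also $\rho^{-2}\log|\Lambda|\le2k/\rho=\delta$. Hence $|A-V|\le4\delta$ on $K$.

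The first three derivatives of $A$ are the mean, $-\rho^2$ times the covariance, and $\rho^4$ times the third central moment of a distribution on $\Lambda$. Thus $A$ is concave, and its partial derivatives of orders one, two and three are bounded by $1$, $\rho^2$ and $8\rho^4$.

Next put $W_0(x)\equiv\max_{y\in K}[W(y)-3\|x-y\|]$. This function is concave and 3-Lipschitz on $\mathbb R^k$ and equals $W$ on $K$. Its $i$th partial derivative is $3$ where $x_i<0$ and $-3$ where $x_i>1$. Obtain $B$ by convolving $W_0$, in each coordinate, with a fixed smooth probability density rescaled to have support in $[-1/\rho,1/\rho]$. Then $B$ is concave, $|B-W_0|\le2\delta$, and the second and third partial derivatives of $B$ are $O(\rho)$ and $O(\rho^2)$.

Define
$$F(x)\equiv A(x)+B(x)-|x|^2/(2\rho),\qquad G\equiv-\nabla F .$$
The Jacobian matrix $G'$ is symmetric with all eigenvalues at least $1/\rho$, so $G$ is injective. Furthermore,
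$$G_i\le-2\ \text{ where }x_i=-1,\qquad G_i\ge2\ \text{ where }x_i=2.\tag{3}$$

If $y$ attains the maximum defining $W_0(x)$, then $A(x)+W_0(x)\le A(y)+W(y)\le m+4\delta$. Thus $F\le m+6\delta$ everywhere. At a maximizer $x^*$ of $V+W$ we have $F(x^*)\ge m-7\delta$. Since $F$ is concave and $\|x-x^*\|\le2k$ on $\Omega$,
$$|F(x)-m|\le9\delta\quad\text{if }x\in\Omega\text{ and }|G_i(x)|\le2/\rho\text{ for all }i.\tag{4}$$

*Step 2: the statistics.* Let $h\equiv1/(C_0\rho^9)$, where $C_0$ is a sufficiently large absolute integer. Divide $\Omega$ into cubes of side $h$, and divide each cube in the standard way into $k!$ simplices. The vertices $v_0,\dots,v_k$ of each simplex $\sigma$ then satisfy $v_j-v_{j-1}=he_{\pi(j)}$ for a permutation $\pi$.

At each grid vertex $v$ compute integer multiples $\alpha_0(v),\dots,\alpha_k(v)$ of $h^2$ that lie within $h^2$ of $A(v),\partial_1A(v),\dots,\partial_kA(v)$, respectively. A fixed rule based on series expansions does this from the table in $|Y|\rho^{O(k)}$ operations. Each $\alpha_i(v)$ lies in a fixed set of $\rho^{O(1)}$ values.

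An *elementary test* is an indicator
$$\mathbf 1[\alpha_0(w_0)=\beta_0,\ \dots,\ \alpha_k(w_k)=\beta_k],$$
where $w_0,\dots,w_k$ are vertices of a single simplex, repetitions allowed, and the $\beta_i$ are possible values. There are at most $(3/h)^k\,k!\,(k+1)^{k+1}\rho^{O(k)}=\rho^{O(k)}$ such tests. Let $\Phi$ consist of the constant 1 and all products of two or three elementary tests.

*Step 3: weights that sum to one.* Fix a smooth nondecreasing function $\theta_0$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, and put $\theta(s)\equiv\theta_0(\rho s)$. At grid vertices set
$$\tilde F(v)\equiv\alpha_0(v)+B(v)-|v|^2/(2\rho),\qquad \tilde G_i(v)\equiv-\alpha_i(v)-\partial_iB(v)+(v\cdot e_i)/\rho .$$
These are within $h^2$ of $F(v)$ and $G_i(v)$. Let $\Theta:\Omega\to[0,1]^k$ be the continuous map that is affine on each simplex and satisfies $\Theta_i(v)=\theta(\tilde G_i(v))$ at the vertices. Put $\omega_\sigma\equiv\int_\sigma\det\Theta'$.

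By (3), $\Theta_i=0$ on the face $x_i=-1$ and $\Theta_i=1$ on the face $x_i=2$. The straight-line homotopy from $\Theta$ to the map with components $(x_i+1)/3$ therefore keeps the image of $\partial\Omega$ in the boundary of the unit cube. Hence $\Theta$ has degree 1 at every interior point of that cube. The integral of the Jacobian equals the integral of the degree, so
$$\sum_\sigma\omega_\sigma=1.\tag{5}$$

*Step 4: the negative weights are small.* Let $x$ be interior to $\sigma$. Then
$$\partial_{\pi(j)}\Theta_i(x)=\big[\theta(\tilde G_i(v_j))-\theta(\tilde G_i(v_{j-1}))\big]/h.\tag{6}$$
Replacing $\tilde G$ by $G$ changes this quotient by $O(\rho h)$. The second partial derivatives of $\theta\circ G_i$ are $O(\rho^6)$, and $\sigma$ has diameter $kh\le\rho h$. By the mean value theorem,
$$\Theta'(x)=\operatorname{diag}\big(\theta'(G_i(x))\big)\,G'(x)+R(x),$$
where the entries of $R$ are $O(\rho^7h)$. Each row of $R\,(G')^{-1}$ thus has Euclidean length $O(\rho^9h)$, which is at most $1/4$ for large $C_0$.

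For large $C_0$ we also have $|\tilde G_i(v_j)-G_i(x)|=O(\rho^3h)\le1/\rho$ for every $j$. So if $|G_i(x)|>2/\rho$, then $\theta(\tilde G_i)$ takes the same value at all vertices of $\sigma$, and the $i$th rows of $\Theta'(x)$ and $R(x)$ vanish.

Let $\psi\equiv\theta'+\frac14\mathbf 1_{[-2/\rho,2/\rho]}$. Hadamard's inequality, applied to the rows of $\Theta'(G')^{-1}$, gives
$$|\det\Theta'|\le\det G'\,\prod_i\psi(G_i).$$
Since $G$ is injective, a change of variables yields
$$\sum_\sigma|\omega_\sigma|\le\Big(\int_{\mathbb R}\psi\Big)^k=(1+1/\rho)^k<2.\tag{7}$$

*Step 5: conclusion.* Let
$$S\equiv\sum_\sigma\omega_\sigma\,\mathbf 1[\tilde F(v_0(\sigma))\ge c].$$
By (5) and (7), $-1/2\le S\le3/2$. If $\omega_\sigma\ne0$, Step 4 and continuity show that $|G_i|\le2/\rho$ on $\sigma$ for all $i$. Then (4) gives $|\tilde F(v_0(\sigma))-m|\le10\delta$. Hence $S=1$ when $m\ge c+10\delta$, and $S=0$ when $m<c-10\delta$. The polynomial $3s^2-2s^3$ fixes 0 and 1 and maps $[-1/2,3/2]$ into $[0,1]$. Therefore $3S^2-2S^3$ lies between the two indicators in (2).

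Finally, fix $W$ and $c$, and expand each determinant multilinearly in its rows, using (6). Every resulting term of $S$ depends on the table only through numbers $\alpha_0(w_0),\dots,\alpha_k(w_k)$, with all $w_i$ in one simplex. So $S$ is a linear combination of elementary tests whose coefficients do not depend on $V$ or its table. It follows that $3S^2-2S^3=\lambda\cdot\Phi(\tilde V)$ for a vector $\lambda$ of the required kind. ∎

Call two bounded random variables $X$ and $X'$ *$\varepsilon$-close* if
$$P(X\ge c+\varepsilon)\le P(X'\ge c)\le P(X\ge c-\varepsilon)\quad\text{for every real }c.$$
This says that all corresponding quantiles differ by at most $\varepsilon$. The relation is symmetric, and tolerances add along a chain of comparisons. It implies $Eu(X-\varepsilon)\le Eu(X')\le Eu(X+\varepsilon)$ for every nondecreasing $u$.

**THEOREM 1.** *Under (A1)–(A3), a deterministic algorithm using $M^{O(1)}H^{O(k+d)}$ operations computes the distribution of a random variable $\hat Z$ that takes at most $MH^{O(k)}$ values and is $\varepsilon$-close to $Z$.*

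*Proof.* Let $\delta\equiv1/\lceil22N^2L/\varepsilon\rceil$, so that $\rho=H^{O(1)}$ in Lemma 1. Projecting a grid on $K_t$ gives a $(\delta/4)$-net $Y_t$ with $H^{O(k)}$ points. Partition $[0,1]^d$ into $H^{O(d)}$ boxes of diameter at most $\delta/4$. Define $\tilde g_t$ from $g_t$ by moving $r_t$ to the center of its box and rounding the value to a multiple of $L\delta/4$. If $y_t$ is a point of $Y_t$ nearest to $x_t$, then
$$|g_t(r_t,x_t,x_{t+1})-\tilde g_t(r_t,y_t,y_{t+1})|\le L\delta.\tag{8}$$
Moving every $r_t$ to the center of its box changes $Z$ by at most $NL\delta$ and preserves (A3). Assume that this has been done.

Let $a$ be a history of the first $t$ periods and $b$ a continuation over the remaining periods. For $y\in K_{t+1}$ define
$$V_a(y)\equiv\frac1{NL}\max_{x:\,x_{t+1}=y}\ \sum_{s\le t}g_s,\qquad W_b(y)\equiv\frac1{NL}\max_{x:\,x_{t+1}=y}\ \sum_{s>t}g_s .$$
Partial maximization preserves concavity, so both functions belong to $\mathcal C(K_{t+1})$. Moreover,
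$$Z(a,b)=NL\max_{K_{t+1}}(V_a+W_b).\tag{9}$$
Define $\tilde V_a$ in the same way as $V_a$, with $\tilde g_s$ and $Y_s$ in place of $g_s$ and $K_s$. By (8), it is a table for $V_a$. It is obtained from the table of the preceding history by one step of forward recursion.

We construct probability distributions $\mu_t$ on histories of length $t$, starting from the empty history. Given $\mu_{t-1}$, extend each of its histories by one period in all possible ways, using the true transition probabilities. Call the result $\nu_t$. Then choose $\mu_t$, supported on at most $MD$ of these histories, so that
$$\sum_{a:\,z_t=j}\mu_t(a)\Phi(\tilde V_a)=\sum_{a:\,z_t=j}\nu_t(a)\Phi(\tilde V_a),\qquad j=1,\dots,M.\tag{10}$$
To do this for a given $j$, insert the weighted histories one at a time. Whenever the vectors $\Phi(\tilde V_a)$ of the retained histories become linearly dependent, shift their weights along the dependence until one first reaches zero, and discard that history. At most $D$ histories remain. Total mass is preserved because the first component of $\Phi$ is 1. Since $\nu_t$ has at most $M^2DH^{O(d)}$ atoms, the construction has the stated cost.

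Let $P_t$ be the distribution of a complete scenario whose first $t$ periods are drawn from $\mu_t$ and whose later periods follow the true transitions. Then $P_0$ is the true distribution and $P_N=\mu_N$. Also, $P_{t-1}$ is obtained by drawing the first $t$ periods from $\nu_t$ instead of $\mu_t$. Under both $P_{t-1}$ and $P_t$, the continuation $b$ has the same conditional distribution given $a$, and this distribution depends only on $z_t$.

Fix $j$, $b$ and $c$, and take $\lambda$ from Lemma 1 with $W=W_b$. By (2) and (10),
$$\mu_t\{a: z_t=j,\ \max(V_a+W_b)\ge c+10\delta\}\le\nu_t\{a: z_t=j,\ \max(V_a+W_b)\ge c-10\delta\}.$$
The same holds with $\mu_t$ and $\nu_t$ interchanged. Multiply by the conditional probability of $b$ given $z_t=j$, and sum over $b$ and $j$. By (9), the distributions of $Z$ under $P_{t-1}$ and $P_t$ are $20NL\delta$-close.

Finally, draw $a$ from $\mu_N$ and set $\hat Z\equiv NL\max\tilde V_a$. By (8), this differs from $Z(a)$ by at most $NL\delta$. The total tolerance is at most $(20N+2)NL\delta\le\varepsilon$. ∎

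*Remark 1.* The weights do not require exponentially many digits. At every step of the pruning they solve a nonsingular zero-one system of order at most $D$, whose right side consists of sums of weights of $\nu_t$. If the box probabilities are rational, each period therefore multiplies a common denominator by at most $(D!)^M$ times the common denominator of that period's probabilities. For fixed $k$ and $d$, the lengths of the weights remain polynomial.

## 1. THE MULTIPERIOD CASE WITH LINEAR UTILITY

The problem without information is handled by ordinary dynamic programming. For later use we allow any continuous, strictly increasing $u:\mathbb R\to\mathbb R$ and put
$$U(c)\equiv\sup Eu[f(r,x)+c],$$
the supremum being over policies. Define $\hat U(c)$ in the same way, using the returns $\tilde g_t$ and policies with values in the nets $Y_t$.

**LEMMA 2.** *Under (A1)–(A3), $\hat U(c-\varepsilon)\le U(c)\le\hat U(c+\varepsilon)$ for every $c$. Each value of $\hat U$ is computable in $M^{O(1)}H^{O(k+d)}$ operations.*

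*Proof.* A policy with values in the nets is feasible in the original problem. Conversely, rounding the decisions of any policy gives a policy with values in the nets. In either direction, (8) shows that the return changes by at most $NL\delta\le\varepsilon$ in every scenario. This proves the inequalities.

By (A3), $\hat U(c)$ is found by backward induction on the triple consisting of $y_t$, $z_{t-1}$ and the accumulated rounded return. The last quantity takes $O(N/\delta)$ values, which gives the stated cost. ∎

**THEOREM 2.** *Suppose that (A1)–(A3) hold and utility is linear. A deterministic algorithm using $M^{O(1)}H^{O(k+d)}$ operations computes numbers $e^-$ and $e^+$ such that*
$$e^-\le EVPI\le e^+,\qquad e^+-e^-\le\varepsilon .$$

*Proof.* Apply Theorem 1 and Lemma 2 with tolerance $\varepsilon/4$ and $u(w)=w$. Then $|E\hat Z-Z_p|\le\varepsilon/4$ and $|\hat U(0)-Z_n|\le\varepsilon/4$. Take $e^\pm\equiv E\hat Z-\hat U(0)\pm\varepsilon/2$. ∎

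State equations and similar constraints are brought within the model by a standard exact penalty.

**LEMMA 3.** *Suppose that, in addition to (A1)–(A3), the decisions must satisfy $x_{t+1}\in T_t(r_t,x_t)$. Assume that the sets $T_t(r_t,x_t)\subset K_{t+1}$ are nonempty and compact, that $T_t$ is 1-Lipschitz in the Hausdorff distance, and that $T_t(r_t,\cdot)$ has a convex graph. Drop these constraints and subtract $2NL\operatorname{dist}(x_{t+1},T_t(r_t,x_t))$ from $g_t$. Then $Z$ and $U$ are unchanged, and the new returns satisfy (A2) with $3kNL$ in place of $L$.*

*Proof.* The distance is convex in $(x_t,x_{t+1})$, is 1-Lipschitz, and is at most $k$. This proves the last assertion.

Feasible decisions incur no penalty. Given arbitrary decisions $x$, let $\Delta$ be the sum of the $N$ distances. Put $x'_1\equiv x_1$, and let $x'_{t+1}$ be the lexicographically first point of $T_t(r_t,x'_t)$ nearest to $x_{t+1}$. Then
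$$\|x'_{t+1}-x_{t+1}\|\le\|x'_t-x_t\|+\operatorname{dist}(x_{t+1},T_t(r_t,x_t)).$$
Hence $\|x'_t-x_t\|\le\Delta$ for all $t$, and $f(r,x')\ge f(r,x)-2NL\Delta$ in every scenario. The decisions $x'$ are feasible, and they form a policy whenever $x$ does. ∎

*Remark 2.* Consider a dynamic problem of [9] with a jointly concave Lipschitz return, and rescale its variables to the unit interval. Let the state contain one slot for each random variable and each decision. The map $T_t$ writes $r_t$ into its slot, leaves the next decision free, and copies the other slots. The entire return is paid at the end, as a function of the final state. By Lemma 3, Theorem 2 applies, and static problems are included by making the later decisions trivial. This general encoding saves nothing, because $k\ge N$. The exponential saving arises when a state of bounded dimension suffices, as in inventory or storage models with a few commodities.

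*Remark 3.* The constant in the exponent is large, and we have not tried to reduce it. Theorem 2 determines how the effort grows with the horizon. We do not claim that the algorithm is practical in its present form.

## 2. THE SINGLE-PERIOD CASE WITH MANY RANDOM VARIABLES

Suppose now that the return is still (1), but all of $x_1,\dots,x_{N+1}$ must be chosen before anything is observed. This is a static problem with $Nd$ random variables and $(N+1)k$ decision variables.

**THEOREM 3.** *Under (A1)–(A3) and linear utility, the conclusion of Theorem 2 holds for the static problem.*

*Proof.* The variable $Z$ is unchanged, so Theorem 1 with tolerance $\varepsilon/4$ gives $Z_p$ to within $\varepsilon/4$. By (8), $Z_n$ is within $\varepsilon/4$ of
$$\max_{y_t\in Y_t}\ \sum_{t=1}^NE\tilde g_t(r_t,y_t,y_{t+1}).$$
The marginal box probabilities follow from (A3) by forward recursion. The maximum is then a longest-path problem in a layered graph with $H^{O(k)}$ nodes. Subtract the two estimates as in Theorem 2. ∎

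Lemma 3 remains valid here when $T_t$ does not depend on $r_t$. The choice $T_t(x)=\{x\}$ covers every return $\sum_t f_t(r_t,x)$ with bounded Lipschitz terms that are concave in a common decision $x$ of fixed dimension.

For another example, let a seller divide one unit of capacity among $N$ products with independent demands $r_t\in[0,1]$, bounded prices $p_t\ge0$ and bounded costs $c_t$. Let $x_t$ be the capacity given to the first $t-1$ products. Then $K_1=\{0\}$, the other $K_t$ equal $[0,1]$, $T_t(x)=[x,1]$, and
$$g_t=p_t\min(r_t,\,x_{t+1}-x_t)-c_t(x_{t+1}-x_t).$$
Even the coarsest lower bound on $Z_p$ in [9, Theorem 6] is a sum over $2^N$ programs. Here $k=d=M=1$, and Theorem 3 reaches accuracy $\varepsilon$ with effort polynomial in $N$ and $1/\varepsilon$.

## 3. THE MULTIPERIOD CASE WITH NONLINEAR UTILITY

Return to the timing of Section 1, and let $u$ be continuous and strictly increasing. As in [9], $EVPI$ is the price $e$ that solves $Eu(Z-e)=U(0)$. The convergent bounds of [9] were not extended to this case.

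Put $I(e)\equiv Eu(Z-e)$ and $\hat I(e)\equiv Eu(\hat Z-e)$. Theorem 1 gives
$$\hat I(e+\varepsilon)\le I(e)\le\hat I(e-\varepsilon).\tag{11}$$
Define
$$e^+\equiv\min\{e\in\varepsilon\mathbb Z:\hat I(e-\varepsilon)\le\hat U(-\varepsilon)\},\qquad e^-\equiv\max\{e\in\varepsilon\mathbb Z:\hat I(e+\varepsilon)\ge\hat U(\varepsilon)\}.$$

**THEOREM 4.** *Suppose that (A1)–(A3) hold and that $u$ is continuous and strictly increasing on $\mathbb R$. Then*

(a) *$e^-$ and $e^+$ exist, are computable in $M^{O(1)}H^{O(k+d)}$ operations, and satisfy $e^-\le EVPI\le e^+$;*

(b) *$e^+-e^-\to0$ as $\varepsilon\to0$;*

(c) *if $u(w)=-\exp(-\eta w)$, then $e^+-e^-\le10\varepsilon$, whatever the value of $\eta>0$; and*

(d) *if the difference quotients of $u$ on $[-5NL,5NL]$ lie between $s>0$ and $\kappa s$, then $e^+-e^-\le(6+4\kappa)\varepsilon$.*

*Proof.* The function $I$ is continuous and strictly decreasing, and $I(-c)\ge U(c)\ge I(2NL-c)$. Hence the equation $I(e)=U(c)$ has a unique solution $e(c)\in[-c,2NL-c]$, and $EVPI=e(0)$.

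(a) By (11) and Lemma 2, every $e$ in the set defining $e^+$ satisfies $I(e)\le U(0)$, and so $e\ge EVPI$. Conversely, if $e\ge e(-2\varepsilon)+2\varepsilon$, then
$$\hat I(e-\varepsilon)\le I(e-2\varepsilon)\le U(-2\varepsilon)\le\hat U(-\varepsilon).$$
Likewise, every $e$ in the set defining $e^-$ satisfies $e\le EVPI$. If $e\le e(2\varepsilon)-2\varepsilon$, then
$$\hat I(e+\varepsilon)\ge I(e+2\varepsilon)\ge U(2\varepsilon)\ge\hat U(\varepsilon).$$
Thus both numbers exist, and
$$e(2\varepsilon)-3\varepsilon\le e^-\le EVPI\le e^+\le e(-2\varepsilon)+3\varepsilon.\tag{12}$$
They are found by testing the $O(NL/\varepsilon)$ multiples of $\varepsilon$ in $[-5\varepsilon,2NL+5\varepsilon]$.

(b) Since $u$ is uniformly continuous on bounded intervals, $U$ is continuous. So is $e(\cdot)=I^{-1}\circ U$, and (12) applies.

(c) Here $I(e)=\exp(\eta e)I(0)$ and $U(c)=\exp(-\eta c)U(0)$. Hence $e(c)=e(0)-c$, and (12) gives the result.

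(d) All arguments of $u$ in the next display lie in $[-5NL,5NL]$, so
$$s\,[e(-2\varepsilon)-e(2\varepsilon)]\le I(e(2\varepsilon))-I(e(-2\varepsilon))=U(2\varepsilon)-U(-2\varepsilon)\le4\kappa s\varepsilon .$$
Substitute this in (12). ∎

*Remark 4.* For large $\eta$, the price in (c) can be governed by scenarios whose probability is exponentially small in $N$. Direct simulation with polynomially many samples would almost always miss them. Theorem 1 accounts for them because its error lies entirely in the returns, with no additive error in the probabilities. A single distribution $\hat Z$ serves for all utility functions.

## 4. THE CASES OF LARGE STATES AND NONCONCAVE RETURNS

The last result shows that the exponent in Theorem 2 must grow linearly with $k$, and that concavity is essential to Theorem 1. Part (a) adapts the familiar device of hiding small perturbations under a quadratic; compare Katscher, Novak and Petras [10] on the integration of convex functions.

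**THEOREM 5.**

(a) *For every $k\ge2$ there is $c_k>0$ with the following property. Let $N\ge k$, $\varepsilon\le c_kL$ and $d=M=1$, and let utility be linear. Suppose a deterministic algorithm learns about the $g_t$ only by evaluating them, and always returns an interval of length at most $\varepsilon$ containing $EVPI$. Then on some problem satisfying (A1)–(A3) it makes at least*
$$c_kN\,(NL/\varepsilon)^{(k-1)/2}$$
*evaluations. This is so even if the $r_t$ are uniform and the $g_t$ are jointly concave.*

(b) *If concavity is deleted from (A2), computing a finite distribution that is $\varepsilon$-close to that of $Z$ is #P-hard. This is so even when $k=d=M=1$, $L=2$, and $1/\varepsilon$ is bounded by a polynomial in the size of the input.*

*Proof.* (a) Let $q\equiv k-1$, and write the state as $(s,\xi)\in[0,1]^q\times[0,1]$. Fix a smooth nonzero function $\varphi:\mathbb R^q\to[0,1]$ supported in the open unit cube. Let $v>0$ be its variance under the uniform distribution on that cube.

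Divide $[0,1]^q$ into $n^q$ equal cubes. For a set $\mathcal S$ of these cubes, let $\varphi_{\mathcal S}$ be a translate of $\varphi(n\,\cdot)$ on each member of $\mathcal S$, and zero elsewhere. Put
$$F_{\mathcal S}(s,\xi)\equiv-C_1|s|^2+n^{-2}\big[2\xi\varphi_{\mathcal S}(s)-\xi^2\big].$$
On a cube in $\mathcal S$, the second derivative of $F_{\mathcal S}$ in the direction $(w,\tau)$ is
$$-2C_1|w|^2+2\xi\,w^{\mathsf T}\nabla^2\varphi\,w+4n^{-1}\tau\,\nabla\varphi\cdot w-2n^{-2}\tau^2 ,$$
with the derivatives of $\varphi$ taken at the rescaled point. On the other cubes the terms involving $\varphi$ are absent. The last two terms total at most $2(\nabla\varphi\cdot w)^2$. Hence $F_{\mathcal S}$ is concave for a constant $C_1$ depending only on $k$. Its absolute value and Lipschitz constant are at most some $C_2$, also depending only on $k$.

Group the periods into $J\equiv\lfloor N/k\rfloor$ blocks of length $k$, and give any remaining periods zero return. Each block has its own set $\mathcal S$. In the $j$th period of a block, $j\le q$, the return is $-C_2\|x_{t+1}-\bar x_t\|$, where $\bar x_t$ is $x_t$ with its $j$th coordinate replaced by $r_t$. In the last period the return is $F_{\mathcal S}(x_t)$. These returns are jointly concave. Multiplying them by $L/C_3$, for a suitable $C_3$ depending only on $k$, ensures (A2).

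Distinct blocks involve distinct decisions and independent data. Within a block, departing from $x_{t+1}=\bar x_t$ cannot pay, since $C_2$ is a Lipschitz constant for $F_{\mathcal S}$. The block therefore amounts to choosing $\xi$ before a uniform vector $s$ is drawn. The best choice is $\xi=\varphi_{\mathcal S}(s)$ with perfect information and $\xi=E\varphi_{\mathcal S}(s)$ without it. The block's contribution to $EVPI$ is
$$(L/C_3)\,n^{-2}\operatorname{var}\varphi_{\mathcal S}(s)\ \ge\ (L/C_3)\,n^{-2}\,v\,|\mathcal S|\,n^{-q},$$
where the inequality follows by conditioning on the cube containing $s$.

Run the algorithm with every $\mathcal S$ empty, so that $EVPI=0$. Suppose it makes fewer than $Jn^q/2$ evaluations. In each block, now let $\mathcal S$ consist of the cubes in whose interiors $F_{\mathcal S}$ was never evaluated. The algorithm receives the same answers on this second problem and returns the same interval. For the second problem, however,
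$$EVPI\ge\frac{LvJ}{2C_3n^2}\ge\frac{C_4NL}{n^2},\qquad C_4\equiv\frac v{4kC_3}.$$
Take $n\equiv\lfloor(C_4NL/(2\varepsilon))^{1/2}\rfloor$, which is at least 1 when $\varepsilon\le C_4L/2$. Then $EVPI\ge2\varepsilon$, a contradiction. So at least $Jn^q/2$ evaluations are made, which proves (a).

(b) Counting the satisfying assignments of a Boolean formula in disjunctive normal form is #P-hard (Valiant [17]). Take such a formula with $N$ variables and $n$ terms. Let the $r_t$ be independent fair bits, and let $K_t=[0,1]$. For $i\in\{0,1\}$, let $X_{t,i}$ be the set of points $j/n$ such that term $j$ is not falsified by giving variable $t$ the value $i$. Define
$$g_t(r,y,y')\equiv-|y-y'|-(1-r)\operatorname{dist}(y,X_{t,0})-r\operatorname{dist}(y,X_{t,1}),$$
with the distance to the empty set taken to be 1. Apart from concavity, (A2) holds with $L=2$.

If the bits satisfy term $j$, the constant decision $j/n$ gives $Z=0$. Conversely, suppose some decisions earn more than $-1/(2n)$. Then $\operatorname{dist}(x_1,X_{t,r_t})<1/(2n)$ for every $t$. At most one point $j/n$ is that near to $x_1$. This point therefore belongs to every $X_{t,r_t}$, and term $j$ is satisfied.

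Thus $Z=0$ at satisfying assignments and $Z\le-1/(2n)$ at all others. If $\hat Z$ is $\varepsilon$-close to $Z$ with $\varepsilon=1/(5n)$, then
$$P(Z\ge0)\le P(\hat Z\ge-\varepsilon)\le P(Z\ge-2\varepsilon)=P(Z\ge0).$$
Hence $2^NP(\hat Z\ge-\varepsilon)$ is exactly the number of satisfying assignments. ∎

## REFERENCES

1. M. Avriel and A. C. Williams, "The Value of Information and Stochastic Programming," *Opns. Res.* **18**, 947–954 (1970).
2. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, N.J., 2009.
3. H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof, "Deterministic Single Exponential Time Algorithms for Connectivity Problems Parameterized by Treewidth," *Information and Computation* **243**, 86–111 (2015).
4. M. Braverman, G. Kol, S. Moran and R. R. Saxena, "Convex Set Disjointness, Distributed Learning of Halfspaces, and LP Feasibility," arXiv:1909.03547.
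5. E. M. Bronshtein, "ε-Entropy of Convex Sets and Functions," *Siberian Math. J.* **17**, 393–398 (1976).
6. D. B. Brown, J. E. Smith and P. Sun, "Information Relaxations and Duality in Stochastic Dynamic Programs," *Opns. Res.* **58**, 785–801 (2010).
7. K. Frauendorfer, "Solving SLP Recourse Problems with Arbitrary Multivariate Distributions—The Dependent Case," *Math. Opns. Res.* **13**, 377–394 (1988).
8. N. Halman and G. Nannicini, "Toward Breaking the Curse of Dimensionality: An FPTAS for Stochastic Dynamic Programs with Multidimensional Actions and Scalar States," arXiv:1811.11680.
9. C. C. Huang, I. Vertinsky and W. T. Ziemba, "Sharp Bounds on the Value of Perfect Information," *Opns. Res.* **25**, 128–139 (1977).
10. C. Katscher, E. Novak and K. Petras, "Quadrature Formulas for Multivariate Convex Functions," *J. Complexity* **12**, 5–16 (1996).
11. D. Kuhn, *Generalized Bounds for Convex Multistage Stochastic Programs*, Springer, Berlin, 2005.
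12. G. Lan, "Complexity of Stochastic Dual Dynamic Programming," arXiv:1912.07702.
13. J. Li and T. Shi, "A Fully Polynomial-Time Approximation Scheme for Approximating a Sum of Random Variables," arXiv:1303.6071.
14. C. Litterer and T. Lyons, "High Order Recombination and an Application to Cubature on Wiener Space," *Ann. Appl. Probab.* **22**, 1301–1327 (2012).
15. F. Maggioni and G. Ch. Pflug, "Guaranteed Bounds for General Nondiscrete Multistage Risk-Averse Stochastic Optimization Programs," *SIAM J. Optim.* **29**, 454–483 (2019).
16. F. Maggioni and A. Spinelli, "A Survey on Bounding Techniques for Stochastic Optimization Problems," arXiv:2612.50172.
17. L. G. Valiant, "The Complexity of Enumeration and Reliability Problems," *SIAM J. Comput.* **8**, 410–421 (1979).
18. S. W. Wallace, "A Piecewise Linear Upper Bound on the Network Recourse Function," *Math. Programming* **38**, 133–146 (1987).
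19. S. Zhang and X. A. Sun, "Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization," arXiv:1912.13278.
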